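# How Many Hypotheses Can Partial Information Sharing Resolve? Kissing Numbers and a Log-Star Law for Uniform Filling over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social learning strategies of Bordignon, Matta and Sayed, agents on a strongly-connected network exchange their belief in one hypothesis and spread the remaining mass uniformly. We study the largest number $H^\star$ of hypotheses for which some choice of likelihoods makes these strategies succeed, whichever hypothesis is true and whichever is transmitted. The signal alphabets are finite, with $d$ free probabilities in total, and log-likelihood ratios are bounded by $B$. For every fixed network, with or without self-awareness, $H^\star$ is of order $(\log^* B)^{d-1}$ as $B\to\infty$, where $\log^*$ is the iterated logarithm. Without self-awareness and for sufficiently weak signals, $H^\star$ is the kissing number of $\mathbb R^d$ up to a factor $O(\sqrt d)$, and it equals $2,5,12$ for $d=1,2,3$. With self-awareness, suppose that $B\ge1$, that each agent gives its neighbors total weight of order $1/n$, and that self-weights and Perron entries are bounded below. Then, for fixed $d$, $H^\star$ is of order $(n/\log 2n)^{d/2}+(\log^*B)^{d-1}$, uniformly in $n$ and $B$.

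## I. Introduction

Social learning allows a network of agents to select one of $H$ hypotheses by alternating Bayesian updates with local pooling of beliefs. When entire belief vectors are pooled, the size of $H$ is no obstacle. A single binary sensor, however weak, can identify any finite number of hypotheses [2], [3].

Bordignon, Matta and Sayed [1] examined agents that transmit only their belief in one hypothesis of interest. The receiver completes the message by dividing the remaining mass equally. In a *self-aware* variant, each agent keeps its own belief vector intact. They proved that, under suitable identifiability conditions, a true transmitted hypothesis is accepted. They also proved that a false one can be accepted when it is close to the truth. Their results and simulations point to two remedies: separate the likelihoods further, or increase the self-weights.

Later work changed the completion rule. Cirillo *et al.* [4] and Kayaalp *et al.* [5] fill in the missing entries from the receiver's own belief and show, under their respective assumptions, that false certainty is then excluded. These works analyze a given family of likelihoods. To our knowledge, no bound was available on what the original strategies can achieve with the best possible family.

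In this work we give such bounds for finite alphabets, together with constructions. The likelihoods may be designed with full knowledge of the network. Let $d$ be the number of free probabilities in the signal model and $B$ the bound on log-likelihood ratios. We establish three results.

1. *Stronger signals help extremely slowly.* On a fixed network with $d\ge2$, resolving $H$ hypotheses requires $B$ to be a tower of exponentials whose height is of order $H^{1/(d-1)}$. This order is attained.
2. *Weak signals lead to sphere packing.* Without self-awareness and for small $B$, the number of resolvable hypotheses is the kissing number, up to a factor $O(\sqrt d)$.
3. *Self-awareness helps only when agents nearly ignore their neighbors.* Fix $d$ and $B\ge1$, and assume the regularity condition on the weights in Assumption 2. The total weight an agent gives its neighbors must then be $O(H^{-2/d}/\log H)$. This order is attained.

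Some ingredients are classical. Grouping vectors by direction follows Stone's cone argument [6], and the link between nearest neighbors and kissing numbers is well known [7]. Our lower bound on a mixture divergence adapts the Hellinger-affinity method of Haussler and Opper [8]. Coverings of the simplex in Kullback–Leibler (KL) divergence are studied in [9], [10]. We need instead families that are separated in both directions of the divergence, and the iterated logarithm arises from this requirement.

*Notation:* Random variables are in boldface, logarithms are natural, and $(t)_+=\max(t,0)$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$. Then $\log^*B$ is the least $j\ge1$ with $B\le\mathrm{tow}(j)$. The kissing number $\mathsf k(d)$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$.

## II. Background

### A. Inference Problem

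There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta_0)$, where $\theta_0$ is the true hypothesis. Signals are i.i.d. over time and may be dependent across agents. A *model* is the collection of all likelihoods.

**Assumption 1 (Finite Alphabets).** Agent $k$ has a finite alphabet $\mathcal X_k$ of size $m_k\ge2$. All likelihoods and initial beliefs are strictly positive. □

A *letter* is a pair $x=(k,\xi)$ with $\xi\in\mathcal X_k$. The dimension of the problem and the number of letters are

$$d\triangleq\sum_{k=1}^K(m_k-1),\qquad N\triangleq d+K\le2d .$$

A model is *$B$-bounded* if $|\log (L_k(\xi|\theta)/L_k(\xi|\tau))|\le B$ for all $k,\xi,\theta,\tau$.

### B. Network Model

The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Its Perron vector $v$ is positive, sums to one, and satisfies $Av=v$. The network average of divergences is

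$$D(\theta,\tau)\triangleq\sum_{k=1}^K v_k\,D_{\rm KL}\big(L_k(\cdot|\theta)\,\|\,L_k(\cdot|\tau)\big).$$

### C. Social Learning under Partial Information

Let $\theta_{\sf TX}$ be the transmitted hypothesis. Both strategies of [1] can be written, for $\sigma\in\Theta$, as

$$\boldsymbol\psi_{k,i}(\sigma)\propto L_k(\boldsymbol\xi_{k,i}|\sigma)\,\boldsymbol\mu_{k,i-1}(\sigma),\tag{1}$$

$$\widehat{\boldsymbol\psi}_{k,i}(\sigma)=\begin{cases}\boldsymbol\psi_{k,i}(\theta_{\sf TX}),&\sigma=\theta_{\sf TX},\\[2pt] \dfrac{1-\boldsymbol\psi_{k,i}(\theta_{\sf TX})}{H-1},&\sigma\ne\theta_{\sf TX},\end{cases}\tag{2}$$

$$\boldsymbol\mu_{k,i}(\sigma)\propto\boldsymbol\psi_{k,i}(\sigma)^{\lambda_k}\,\widehat{\boldsymbol\psi}_{k,i}(\sigma)^{a_{kk}-\lambda_k}\prod_{\ell\ne k}\widehat{\boldsymbol\psi}_{\ell,i}(\sigma)^{a_{\ell k}}.\tag{3}$$

The approach *without self-awareness* has $\lambda_k=0$, and for it we also allow $K=1$. The approach *with self-awareness* has $K\ge2$ and $\lambda_k=a_{kk}\in(0,1)$.

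## III. Reliable Sets of Hypotheses

We use the notion of truth learning from [1].

**Definition 1 (Learned Pair).** The pair $(\theta,\tau)$ is *learned* if, when $\theta_0=\theta$ and $\theta_{\sf TX}=\tau$, every $\boldsymbol\mu_{k,i}(\tau)$ converges almost surely to $1$ if $\tau=\theta$ and to $0$ otherwise. □

**Definition 2 (Reliability).** A set $\mathcal S\subseteq\Theta$ is *reliable* if all pairs in $\mathcal S\times\mathcal S$ are learned. A model is reliable if $\Theta$ is. Given the network, the alphabets and the approach, $H^\star(B)$ is the largest number of hypotheses in a reliable $B$-bounded model. □

All bounds and constructions below hold for every choice of positive initial beliefs and of dependence across agents.

Under $\mathbb E_\theta$, let $\boldsymbol\xi_0,\boldsymbol\xi_1,\ldots$ be i.i.d. with law $L_k(\cdot|\theta)$. With the convention $0^0=1$, define

$$\boldsymbol W_k(\sigma)\triangleq\prod_{j\ge0}L_k(\boldsymbol\xi_j|\sigma)^{\lambda_k^j},\qquad \boldsymbol R_k(\tau)\triangleq\frac1{H-1}\sum_{\sigma\ne\tau}\frac{\boldsymbol W_k(\sigma)}{\boldsymbol W_k(\tau)},$$

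$$\Gamma(\theta,\tau)\triangleq-\sum_kv_k(1-\lambda_k)\,\mathbb E_\theta\log\boldsymbol R_k(\tau),$$

$$T_k(\theta)\triangleq-\mathbb E_\theta\log\Big(\frac1H\sum_{\sigma\in\Theta}\frac{\boldsymbol W_k(\sigma)}{\boldsymbol W_k(\theta)}\Big),\qquad T(\theta)\triangleq\sum_kv_k(1-\lambda_k)T_k(\theta).$$

**Proposition 1 (Criteria for Reliability).** Under Assumption 1, both approaches have the following properties.

1. When $\theta_0=\theta$ and $\theta_{\sf TX}=\tau$, every agent satisfies
$$\frac1i\log\frac{\boldsymbol\mu_{k,i}(\tau)}{1-\boldsymbol\mu_{k,i}(\tau)}\xrightarrow{\rm a.s.}\Gamma(\theta,\tau).$$
2. If $\Gamma(\theta,\tau)<0$ for all $\theta\ne\tau$, the model is reliable. This is the case if
$$D(\theta,\tau)>\log(H-1)\sum_kv_k(1-\lambda_k)\quad\text{for all }\theta\ne\tau.\tag{4}$$
3. If $\theta\ne\tau$ and $(\theta,\tau)$ is learned, then $(\tau,\tau)$ is learned, $T(\tau)>0$, and
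$$D(\theta,\tau)\ge T(\theta).\tag{5}$$

*Proof:* See Appendix A.

Without self-awareness, part 1 is [1, Lemma 1]; see also [2]. With self-awareness, it follows by applying the ergodic theorem to the recursions of [1]. We use it only as a tool. Note that (4) holds for any two distinguishable hypotheses, so $H^\star(B)\ge2$ for every $B>0$.

## IV. Performance Analysis

Assumption 1 is in force throughout this section.

### A. Approach without Self-Awareness

**Theorem 1 (Log-Star Law).** Consider the approach without self-awareness.

1. There is an absolute constant $C$ such that, for every network and every $B$-bounded model, each reliable set satisfies
$$|\mathcal S|\le C^d(\log^*B)^{d-1}.\tag{6}$$
If $d=1$, then $|\mathcal S|\le2$.
2. For every fixed network and fixed alphabets with $d\ge2$,
$$H^\star(B)\ge\frac{1-o(1)}d\,(\log^*B)^{d-1}\qquad\text{as }B\to\infty .$$

*Proof:* See Appendix B.

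Here $T(\theta)$ is the divergence from hypothesis $\theta$ to the average of all likelihoods. Condition (5) therefore makes this average a nearest neighbor of every member of $\mathcal S$. In Euclidean space, the number of points with a common nearest neighbor is bounded in terms of the dimension.

KL divergence allows one exception. A letter of probability $p$ under $\theta$ separates $\theta$ from $\tau$ if its probability under $\tau$ is about $e^{-1/p}$. Each use of this device adds one exponential to $B$. Since separation is needed in both directions, the vectors of tower heights must be incomparable, which explains the exponent $d-1$.

### B. Weak Signals

For small $B$ this exception is unavailable, and the geometry is nearly Euclidean.

**Theorem 2 (Kissing-Number Law).** Consider the approach without self-awareness. There are an absolute constant $c>0$ and a number $B_d>0$, depending only on $d$, such that the following holds for every network and every $0<B\le B_d$. Each reliable set in a $B$-bounded model has at most $\mathsf k(d)$ members, and

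$$c\,\frac{\mathsf k(d)}{\sqrt d}\le H^\star(B)\le\mathsf k(d).$$

Moreover, $H^\star(B)=2,\,5,\,12$ for $d=1,\,2,\,3$, respectively.

*Proof:* See Appendix C.

Finding the exponential growth rate in $d$ of $H^\star$ for weak signals is thus equivalent to finding that of the kissing number.

Both theorems bound reliable *subsets* of arbitrarily large models. They therefore show that failure is widespread when $H$ is large.

**Corollary 1 (Extent of Mislearning).** Consider a $B$-bounded model without self-awareness. Let $\alpha$ be the right-hand side of (6), or $\mathsf k(d)$ if $B\le B_d$. Then:

- at most $\alpha$ true hypotheses yield learning for every transmitted hypothesis;
- at most $\alpha$ transmitted hypotheses yield learning for every true hypothesis;
- at least $\frac H2(\frac H\alpha-1)$ pairs are not learned.

*Proof:* The sets in the first two claims are reliable. For the third, join distinct $\theta,\tau$ by an edge if $(\theta,\tau)$ or $(\tau,\theta)$ is not learned. By part 3 of Proposition 1, every independent set with at least two members is reliable. Turán's theorem states that a graph with $H$ vertices and independence number at most $\alpha$ has at least $\frac H2(\frac H\alpha-1)$ edges. ∎

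### C. Approach with Self-Awareness

Define the memory length $n\triangleq1/\max_k(1-a_{kk})>1$.

**Assumption 2 (Regular Weights).** For some $\kappa\ge1$ and all $k$,

$$v_k\ge\frac1\kappa,\qquad a_{kk}\ge\frac1\kappa,\qquad1-a_{kk}\ge\frac1{\kappa n}.\qquad\square$$

Every fixed self-aware network satisfies this assumption for some $\kappa$. The simulations in [1] use matrices $\lambda I+(1-\lambda)A'$, where $A'$ is fixed and has zero diagonal. For these, a single $\kappa$ works for all $\lambda\in[1/2,1)$.

**Theorem 3 (Joint Law for Self-Weights and Signal Strength).** Consider the approach with self-awareness under Assumption 2. For $B\ge1$, let

$$\Phi\triangleq\Big(\frac n{\log2n}\Big)^{d/2}+(\log^*B)^{d-1}.$$

There are constants $c,C>0$, depending only on $d$ and $\kappa$, such that

$$c\,\Phi\le H^\star(B)\le C\,\Phi .$$

More generally, every reliable set in a $B$-bounded model with $H$ hypotheses satisfies

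$$\frac{|\mathcal S|}H\le\Big(\frac{C\Phi}H\Big)^{2/(d+2)}.\tag{7}$$

*Proof:* See Appendix D.

On a fixed network, self-awareness leaves the order of growth in $B$ unchanged. For fixed $B,d,\kappa$, a reliable model with many hypotheses requires a memory length of order at least $H^{2/d}\log H$, and this order suffices. The two terms of $\Phi$ add, so using both remedies gains only a constant factor over the better one.

### D. Comparative Discussion

The upper bounds use only the inequalities $\Gamma(\theta,\tau)\le0$ and $T(\tau)>0$. A set that exceeds them must therefore contain one of two things. The first is a hypothesis with $T(\tau)=0$, about which the agents stay undecided forever (see Appendix A). The second is a pair $\theta\ne\tau$ with $\Gamma(\theta,\tau)>0$, for which all agents become certain of a false hypothesis.

Without self-awareness, agents that share one likelihood family have the same $\Gamma$, $D$ and $T$ as a single agent. The upper bounds then hold with $d=m_1-1$. In particular, identical binary sensors can never resolve three hypotheses, whatever their number and quality.

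These limits are specific to the completion rule (2). By [4, Theorems 1 and 2], memory-aware completion learns every pair if, at each agent, no likelihood is a convex combination of the others. With ternary alphabets, placing the likelihoods on a small circle meets this condition for every $H$ and every $B>0$.

## V. Illustrative Example

Take two agents with binary signals and $v=(1/2,1/2)$, so that $d=2$. For small $\varepsilon>0$, the five hypotheses

$$L_1(1|j)=\tfrac12+\varepsilon\cos\tfrac{2\pi j}5,\qquad L_2(1|j)=\tfrac12+\varepsilon\sin\tfrac{2\pi j}5$$

are reliable without self-awareness. No model with six hypotheses and $B\le B_2$ is.

For arbitrary $H$, set $p_1=1/3$ and $p_{j+1}=\exp(-(\log3+4\log H)/p_j)$. The model

$$L_1(1|j)=p_j,\qquad L_2(1|j)=p_{H+1-j},\qquad j=1,\ldots,H,$$

is reliable under both approaches. Its likelihood ratios are towers of height about $H$. By Theorems 1 and 3, a height of order $H$ is unavoidable on a fixed network.

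## VI. Concluding Remarks

For finite alphabets, we determined the order of the largest problem that uniform filling can solve, as a function of signal strength and, under Assumption 2, of the self-weights. The constants have not been optimized.

Three questions remain open. The first is whether the factor $\sqrt d$ in Theorem 2 can be removed. The second is to identify the leading constant in Theorem 1, if one exists. The third is to obtain a uniform law when the agents' memory lengths have different orders of magnitude.

## Appendix A: Proof of Proposition 1

*Part 1.* Fix $\tau'\ne\tau$ and define

$$\boldsymbol y_{k,i}=\log\frac{\boldsymbol\mu_{k,i}(\tau)}{\boldsymbol\mu_{k,i}(\tau')},\quad \boldsymbol u_{k,i}=\log\frac{L_k(\boldsymbol\xi_{k,i}|\tau)}{L_k(\boldsymbol\xi_{k,i}|\tau')},\quad \boldsymbol q_{k,i}(\sigma)=\log\frac{\boldsymbol\psi_{k,i}(\sigma)}{\boldsymbol\psi_{k,i}(\tau')}.$$

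Let $\boldsymbol J_{k,i}=\log\big(\frac1{H-1}\sum_{\sigma\ne\tau}e^{\boldsymbol q_{k,i}(\sigma)}\big)$. Equations (1)–(3) give

$$\boldsymbol y_{k,i}=\sum_\ell a_{\ell k}(\boldsymbol y_{\ell,i-1}+\boldsymbol u_{\ell,i}-\boldsymbol J_{\ell,i})+\lambda_k\boldsymbol J_{k,i}.\tag{8}$$

For $\sigma\ne\tau$ and $i\ge1$, they also give $\log(\boldsymbol\mu_{k,i}(\sigma)/\boldsymbol\mu_{k,i}(\tau'))=\lambda_k\boldsymbol q_{k,i}(\sigma)$. Hence

$$\boldsymbol q_{k,i+1}(\sigma)=\lambda_k\boldsymbol q_{k,i}(\sigma)+\log\frac{L_k(\boldsymbol\xi_{k,i+1}|\sigma)}{L_k(\boldsymbol\xi_{k,i+1}|\tau')}.\tag{9}$$

These variables, and thus $\boldsymbol J_{k,i}$, are bounded uniformly in $i$. The log-odds of $\tau$ therefore differ from $\boldsymbol y_{k,i}$ by $O(1)$. The forcing term in (8) is bounded and $A^i\to v\mathbb 1^\top$ geometrically, so $\boldsymbol y_{k,i}=\sum_\ell v_\ell\boldsymbol y_{\ell,i}+O(1)$. By (8), this weighted sum has increments

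$$\sum_\ell v_\ell\big(\boldsymbol u_{\ell,i}-(1-\lambda_\ell)\boldsymbol J_{\ell,i}\big).$$

Extend the signals to all integer times. Let $\boldsymbol W_{k,i}$ and $\boldsymbol R_{k,i}$ be $\boldsymbol W_k$ and $\boldsymbol R_k$ evaluated on $(\boldsymbol\xi_{k,i},\boldsymbol\xi_{k,i-1},\ldots)$. The bounded variable $\boldsymbol U_{k,i}=\log(\boldsymbol W_{k,i}(\tau)/\boldsymbol W_{k,i}(\tau'))$ satisfies $\boldsymbol U_{k,i}=\boldsymbol u_{k,i}+\lambda_k\boldsymbol U_{k,i-1}$.

By (9), $\boldsymbol q_{k,i}(\sigma)$ equals $\log(\boldsymbol W_{k,i}(\sigma)/\boldsymbol W_{k,i}(\tau'))$ up to a geometrically decaying error. Up to such an error, then, $\boldsymbol J_{k,i}=\boldsymbol U_{k,i}+\log\boldsymbol R_{k,i}(\tau)$. The terms

$$\boldsymbol u_{k,i}-(1-\lambda_k)\boldsymbol U_{k,i}=\lambda_k(\boldsymbol U_{k,i}-\boldsymbol U_{k,i-1})$$

telescope, and we obtain

$$\log\frac{\boldsymbol\mu_{k,i}(\tau)}{1-\boldsymbol\mu_{k,i}(\tau)}=-\sum_{j=1}^i\sum_\ell v_\ell(1-\lambda_\ell)\log\boldsymbol R_{\ell,j}(\tau)+O(1).\tag{10}$$

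Birkhoff's ergodic theorem proves part 1.

*A dichotomy.* Call $\tau$ *degenerate* if every $\boldsymbol R_k(\tau)$ equals $1$ on all signal sequences. In that case $\Gamma(\cdot,\tau)=0$, the log-odds in (10) stay bounded, and no pair $(\theta,\tau)$ is learned.

Suppose that $\tau$ is not degenerate. Each $\boldsymbol R_k(\tau)$ is continuous on $\mathcal X_k^{\mathbb N}$, where the signal law has full support. So, for some $k$, $\boldsymbol R_k(\tau)\ne1$ with positive probability under $\tau$.

For $s\in[0,1]$, Jensen's inequality gives $\mathbb E_\tau[(L_k(\boldsymbol\xi|\sigma)/L_k(\boldsymbol\xi|\tau))^s]\le1$. Independence and bounded convergence then give $\mathbb E_\tau\boldsymbol R_k(\tau)\le1$ for all $k$. Apply $-\log r\ge1-r$, which is strict for $r\ne1$, to $\boldsymbol R_k(\tau)$ and to $(1+(H-1)\boldsymbol R_k(\tau))/H$. This yields $\Gamma(\tau,\tau)>0$ and $T(\tau)>0$. In particular, $(\tau,\tau)$ is learned.

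*Part 2.* If $\Gamma(\theta,\tau)<0$ for $\theta\ne\tau$, then $(\theta,\tau)$ is learned. Also $\tau$ is not degenerate, so $(\tau,\tau)$ is learned. Keeping only the term $\sigma=\theta$ in $\boldsymbol R_k(\tau)$ gives

$$\Gamma(\theta,\tau)\le\log(H-1)\sum_kv_k(1-\lambda_k)-D(\theta,\tau),$$

so (4) is sufficient.

*Part 3.* If $(\theta,\tau)$ is learned, then $\tau$ is not degenerate and $\Gamma(\theta,\tau)\le0$. By concavity of the logarithm,

$$T(\theta)-D(\theta,\tau)=-\sum_kv_k(1-\lambda_k)\,\mathbb E_\theta\log\frac{1+(H-1)\boldsymbol R_k(\tau)}H\le\frac{H-1}H\,\Gamma(\theta,\tau)\le0 .\qquad∎$$

## Appendix B: Proof of Theorem 1

Part 2 is Lemma 2 in Appendix E. For part 1, we may assume $|\mathcal S|\ge2$. For a letter $x=(k,\xi)$, put

$$P_\theta(x)=v_kL_k(\xi|\theta),\qquad M=\frac1H\sum_{\sigma\in\Theta}P_\sigma,\qquad f_\theta=\frac{P_\theta}M\in[e^{-B},e^B].$$

With $h(t)=t\log t-t+1\ge0$, we have

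$$T(\theta)=\sum_xM(x)f_\theta(x)\log f_\theta(x)=\sum_xM(x)h(f_\theta(x)).$$

Condition (5) reads $\sum_xM(x)f_\theta(x)\log f_\tau(x)\le0$. Hence all distinct $\theta,\tau\in\mathcal S$ satisfy

$$0<T(\tau)\le\sum_xM(x)\big(f_\tau(x)-f_\theta(x)\big)\log f_\tau(x).\tag{11}$$

If $d=1$, the distributions $P_\theta$ lie on a line, and none with $\theta\in\mathcal S$ equals $M$. Among any three, two lie on the same side of $M$. Taking $\tau$ to be the nearer one makes every summand in (11) nonpositive. Thus $|\mathcal S|\le2$. We turn to general $d$.

*Step 1: Types.* Let $\eta=e^{-8}$, and let $\mathrm{lev}$ and $\Lambda$ be as in Lemma 1 of Appendix E. For $\theta\in\mathcal S$, define the probability vector

$$\pi_\theta(x)=\frac{M(x)h(f_\theta(x))}{T(\theta)}.$$

The *type* of $\theta$ records two things for each letter $x$: the integer $\lfloor40N\pi_\theta(x)\rfloor$, and which of $(0,\eta)$, $[\eta,1)$, $[1,\infty)$ contains $f_\theta(x)$. Letters in the first interval are called *deep*. The number of types is at most

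$$3^N\binom{41N}N\le(123e)^{2d}.$$

Hypotheses of the same type satisfy $\|\pi_\theta-\pi_\tau\|_1\le1/40$.

*Step 2: Scalar inequalities.* If $s,t$ both lie in $[\eta,1)$, or both in $[1,\infty)$, then

$$(t-s)\log t\le10\,\big(h(t)-h(s)\big)_+.\tag{12}$$

Indeed, the left side is positive only if $s$ lies between $1$ and $t$. In that case, convexity and $h(1)=0$ give $h(t)-h(s)\ge\frac{t-s}{t-1}h(t)$. It therefore suffices to show $(t-1)\log t\le10h(t)$.

- For $t\ge1$, concavity gives $h(t)=\int_1^t\log u\,du\ge\frac12(t-1)\log t$.
- For $t=e^{-u}$ with $0<u\le8$, the inequality $(t-1)\log t\le(2+u)h(t)$ is equivalent to $e^u\ge1+u+u^2/2$.

If instead $s,t\in[e^{-B},\eta)$ and $\mathrm{lev}(t)\le\mathrm{lev}(s)$, Lemma 1 gives

$$(t-s)\log t\le s\log\frac st+s\log\frac1s\le9\eta\le\frac{h(t)}{100},\tag{13}$$

where we used $h(t)\ge h(\eta)=1-9\eta$.

*Step 3: A forbidden configuration.* No two distinct $\theta,\tau\in\mathcal S$ of the same type can satisfy both

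$$T(\theta)\ge\tfrac{39}{40}T(\tau)\quad\text{and}\quad\mathrm{lev}(f_\tau(x))\le\mathrm{lev}(f_\theta(x))\ \text{ for all deep }x.\tag{14}$$

Suppose they did. By (12), the letters that are not deep contribute to the sum in (11) at most

$$10\,T(\tau)\sum_x\big(\pi_\tau(x)-\tfrac{39}{40}\pi_\theta(x)\big)_+\le10\,T(\tau)\Big(\frac1{40}+\frac1{40}\Big)=\frac{T(\tau)}2 .$$

By (13), the deep letters contribute at most $T(\tau)/100$. This contradicts (11).

*Step 4: Counting.* Fix a type with $r$ deep letters. Every agent has a letter with $f_\theta\ge1$, so $r\le d$. Assign to each member of the type its vector of levels at the deep letters.

These vectors are distinct. Otherwise, ordering two members by their value of $T$ would produce (14). The type thus has at most $\Lambda^r$ members, which suffices when $r\le d-1$.

Let $r=d$. Each agent $k$ now has exactly one letter that is not deep. Let $q_k$ be the total mass of its deep letters under $M(k,\cdot)/v_k$. Let $p_k\le\eta q_k$ be their mass under $L_k(\cdot|\theta)$. Then

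$$T_k(\theta)=(1-p_k)\log\frac1{1-q_k}+(1-p_k)\log(1-p_k)+\sum_{x=(k,\xi)\text{ deep}}\frac{M(x)}{v_k}f_\theta(x)\log f_\theta(x).$$

The second term lies in $[-\eta q_k,0]$ and the third in $[-8\eta q_k,0]$. Since $p_k\le\eta$ and $q_k\le\log\frac1{1-q_k}$,

$$(1-10\eta)\log\frac1{1-q_k}\le T_k(\theta)\le\log\frac1{1-q_k}.$$

The numbers $q_k$ depend only on the type, and $10\eta<1/40$. So the first condition in (14) holds for every ordered pair in the type. The level vectors must then be pairwise incomparable, and by Lemma 1 there are at most $\Lambda^{d-1}$ of them.

Summing over types gives $|\mathcal S|\le(123e)^{2d}\Lambda^{d-1}$, which proves (6). ∎

## Appendix C: Proof of Theorem 2

Keep the notation of Appendix B and put $g_\theta=f_\theta-1$. Then $|g_\theta|\le\beta\triangleq e^B-1$, and we may assume $\beta\le1/2$. Each $g_\theta$ lies in the $d$-dimensional Euclidean space

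$$V=\Big\{g:\sum_\xi M(k,\xi)g(k,\xi)=0\text{ for all }k\Big\},\qquad\langle g,g'\rangle=\sum_xM(x)g(x)g'(x).$$

Since $\sum_\sigma g_\sigma=0$,

$$\Gamma(\theta,\tau)=\sum_xM(x)\big(1+g_\theta(x)\big)\Big[\log\big(1+g_\tau(x)\big)-\log\Big(1-\frac{g_\tau(x)}{H-1}\Big)\Big].$$

Let $c_H=\frac12-\frac1{2(H-1)}$. With $t=g_\tau(x)$, the bracket equals $\frac H{H-1}(t-c_Ht^2+O(|t|^3))$. Therefore, with an absolute implied constant,

$$\frac{H-1}H\,\Gamma(\theta,\tau)=\langle g_\theta,g_\tau\rangle-\big(c_H+O(\beta)\big)\|g_\tau\|^2.\tag{15}$$

*Upper bounds.* Let $\theta,\tau$ be distinct members of a reliable set, ordered so that $\|g_\tau\|\le\|g_\theta\|$. Both vectors are nonzero because $T>0$. Since $\Gamma(\theta,\tau)\le0$, equation (15) shows that the cosine of their angle is at most $c_H+C\beta$, with $C$ absolute.

By compactness, there is $\varepsilon_d>0$ such that any $\mathsf k(d)+1$ unit vectors in $\mathbb R^d$ include two with inner product at least $1/2+\varepsilon_d$. Choose $B_d$ so that $C\beta<\min(\varepsilon_d,1/10)$. Then $|\mathcal S|\le\mathsf k(d)$.

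We have $\mathsf k(1)=2$, $\mathsf k(2)=6$ and $\mathsf k(3)=12$ [11]. For $d=2$, a reliable model cannot have $H=6$. Indeed, $c_6=2/5$, whereas six planar vectors always include two with cosine at least $1/2$.

*Constructions.* Suppose that $w_1,\ldots,w_H\in\mathbb R^d$ satisfy

$$\sum_\theta w_\theta=0,\qquad\langle w_\theta,w_\tau\rangle<c_H\|w_\tau\|^2\quad\text{for }\theta\ne\tau.\tag{16}$$

Take $M(k,\xi)=v_k/m_k$, identify $\mathbb R^d$ isometrically with $V$, and set

$$L_k(\xi|\theta)=\frac{1+\varepsilon w_\theta(k,\xi)}{m_k}.$$

For small $\varepsilon>0$, this model is $B$-bounded and $g_\theta=\varepsilon w_\theta$. It is reliable by (15) and Proposition 1.

In low dimensions, condition (16) is met by the following configurations:

- for $d=1$, the points $\pm1$;
- for $d=2$, the regular pentagon, since $\cos(2\pi/5)<3/8=c_5$;
- for $d=3$, the regular icosahedron, since $1/\sqrt5<5/11=c_{12}$.

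For the general lower bound we may assume that $d$ is large, because $H^\star\ge2$. Below, $c_1$ and $c_2$ denote positive absolute constants, not values of $c_H$. Let $u_1,\ldots,u_{\mathsf k(d)}$ be unit vectors with pairwise inner products at most $1/2$.

For a uniformly random unit vector $\boldsymbol a$, the law of $\sqrt d\,\langle u_j,\boldsymbol a\rangle$ tends to the standard normal law. So there is a unit vector $a$ for which at least $c_1\mathsf k(d)$ indices satisfy

$$t_j\triangleq\langle u_j,a\rangle\in\Big[\frac1{\sqrt d},\frac3{2\sqrt d}\Big].$$

Keep these indices and put $w_j=u_j-t_ja$. Then $1/2\le\|w_j\|^2\le1$, and for $j\ne l$,

$$\langle w_j,w_l\rangle-\tfrac12\|w_l\|^2\le-t_l\Big(t_j-\frac{t_l}2\Big)\le-\frac1{4d}.\tag{17}$$

Choose a subset $I$ of the retained indices that maximizes the norm of $S=\sum_{j\in I}w_j$. For every unit vector $a'$, we have $\|S\|\ge\sum_j(\langle w_j,a'\rangle)_+$, where the sum runs over all retained indices. Averaging over $a'$ gives

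$$|I|\ge\|S\|\ge c_2\,\frac{\mathsf k(d)}{\sqrt d}.$$

Maximality also gives $\|S-w_j\|\le\|S\|$, and hence $\langle w_j,S\rangle>0$, for $j\in I$.

Now take the $H=|I|+1$ vectors consisting of $w_j$, $j\in I$, and $-S$. They sum to zero. Pairs involving $-S$ have negative inner product, so they satisfy (16). The other pairs satisfy (16) by (17), provided $|I|>2d$.

This last condition holds for large $d$. Indeed, the vectors with exactly two nonzero coordinates, each equal to $\pm1/\sqrt2$, show that $\mathsf k(d)\ge2d(d-1)$. ∎

## Appendix D: Proof of Theorem 3

Here $c,C>0$ depend only on $d,\kappa$ and may change between occurrences. Note that $d\ge K\ge2$.

*Lower bound.* Lemma 2 and $H^\star\ge2$ give $H^\star(B)\ge c(\log^*B)^{d-1}$.

For the other term, reserve one letter at each agent and use the remaining $d$ letters as coordinates. Let $\Theta=\{1,\ldots,Q\}^d$, and for a non-reserved letter $x=(k,\xi)$ set

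$$L_k(\xi|\theta)=\frac1{m_k}\Big(1+\frac{\theta(x)}{2dQ}\Big).$$

Each reserved letter has probability in $[\frac1{2m_k},\frac1{m_k}]$, so the model is $(\log2)$-bounded. Pinsker's inequality gives $D(\theta,\tau)\ge c/Q^2$ for $\theta\ne\tau$. The right side of (4) is at most $d\log Q/n$.

Thus (4) holds for $Q=\lfloor c'\sqrt{n/\log2n}\rfloor$, with $c'=c'(d,\kappa)$ small. If $Q<2$, we use $H^\star\ge2$ instead. In both cases $H^\star(B)\ge c(n/\log2n)^{d/2}$.

*Upper bound, Step 1: A lower bound on $T$.* Put $z_\theta(k,\xi)=\sqrt{L_k(\xi|\theta)}$. Fix $k,\theta,\sigma$, and let

$$\Delta^2=\sum_\xi\big(z_\theta(k,\xi)-z_\sigma(k,\xi)\big)^2,\qquad\rho(s)=\sum_\xi L_k(\xi|\theta)^{1-s}L_k(\xi|\sigma)^s .$$

The function $\rho$ is convex, with $\rho(0)=\rho(1)=1$ and $\rho(1/2)=1-\Delta^2/2$. Hence, on $[0,1]$,

$$\rho(s)\le1-\min(s,1-s)\Delta^2\le e^{-s(1-s)\Delta^2}.$$

Since $\sum_{j\ge0}\lambda_k^j(1-\lambda_k^j)=\lambda_k/(1-\lambda_k^2)\ge n/(2\kappa)$, we get

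$$\mathbb E_\theta\frac{\boldsymbol W_k(\sigma)}{\boldsymbol W_k(\theta)}=\prod_{j\ge0}\rho(\lambda_k^j)\le e^{-n\Delta^2/(2\kappa)} .$$

Jensen's inequality now shows that every $T_k(\theta)$ is nonnegative. Together with $v_k(1-\lambda_k)\ge1/(\kappa^2n)$, it also shows that, for every letter $x$,

$$T(\theta)\ge-\frac1{\kappa^2n}\log\Big(\frac1H\sum_{\sigma\in\Theta}e^{-n(z_\theta(x)-z_\sigma(x))^2/(2\kappa)}\Big).\tag{18}$$

*Step 2: A first separation.* Let $\mathcal S$ be reliable and nonempty, and let $p=|\mathcal S|/H$. We will prove

$$|\mathcal S|\le Cp^{-d/2}\Phi.\tag{19}$$

This is equivalent to (7), and for $p=1$ it gives $H\le C\Phi$. We may assume $|\mathcal S|\ge2$. By part 3 of Proposition 1, the vectors $z_\theta$, $\theta\in\mathcal S$, are distinct.

Let $r>0$ be the least radius of a closed maximum-norm ball that is centered at one of these vectors and contains more than half of them. For each $\theta\in\mathcal S$, at least half of the vectors are at distance at least $r$ from $z_\theta$. Hence there is a letter $x$ at which at least $pH/(4d)$ hypotheses $\sigma$ satisfy $|z_\theta(x)-z_\sigma(x)|\ge r$.

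Using (5), (18) and $-\log u\ge1-u$, we obtain, for distinct $\theta,\tau\in\mathcal S$,

$$D(\theta,\tau)\ge\frac p{4d\kappa^2n}\big(1-e^{-nr^2/(2\kappa)}\big)\ge cp\min(r^2,1/n).\tag{20}$$

Suppose $r\le n^{-1/2}$. Apply Lemma 3 of Appendix E to the members of $\mathcal S$ in the minimizing ball, with $\delta^2=cpr^2$ and $Q\le Cp^{-1/2}$. This proves (19).

From now on $r>n^{-1/2}$, so (20) provides the separation $\delta^2=cp/n$. If $n$ is at most a constant $n_0(\kappa)$, fixed below, Lemma 3 applies to all of $\mathcal S$ with $Q\le Cp^{-1/2}$ and again proves (19). We therefore assume $n>n_0$.

*Step 3: Gaining the logarithm.* Call $\theta\in\mathcal S$ *crowded* if, for every letter $x$, at least $Hn^{-1/8}$ hypotheses $\sigma\in\Theta$ satisfy

$$|z_\sigma(x)-z_\theta(x)|\le n^{-3/8}.$$

Fix $x$, and take a maximal family of crowded hypotheses whose values at $x$ are pairwise more than $2n^{-3/8}$ apart. The corresponding sets of $\sigma$ are disjoint, so the family has at most $n^{1/8}$ members.

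All crowded values at $x$ are thus covered by at most $n^{1/8}$ intervals of length $4n^{-3/8}$. They are therefore covered by $Q\le Cp^{-1/2}n^{1/4}$ intervals of length $\delta$. By Lemma 3, the number of crowded hypotheses is at most

$$C\big(p^{-d/2}n^{d/4}+(\log^*B)^{d-1}\big)\le Cp^{-d/2}\Phi .$$

If $\theta$ is not crowded and $n_0$ is large enough, (18) gives

$$T(\theta)\ge-\frac1{\kappa^2n}\log\big(n^{-1/8}+e^{-n^{1/4}/(2\kappa)}\big)\ge\frac{c\log2n}n .$$

By (5), Lemma 3 applies to these hypotheses with $\delta^2=c\log(2n)/n$ and $Q\le C\sqrt{n/\log2n}$. There are at most $C\Phi$ of them. Adding the two counts proves (19). ∎

## Appendix E: Auxiliary Results and Their Proofs

**Lemma 1 (Levels).** Let $\eta=e^{-8}$. There is an absolute constant $C_0$ with the following property. For every $B>0$, there are an integer $\Lambda\le C_0\log^*B$ and a map $\mathrm{lev}:[e^{-B},1]\to\{1,\ldots,\Lambda\}$ such that

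$$\mathrm{lev}(t)\le\mathrm{lev}(s)\quad\Longrightarrow\quad s\log(s/t)\le\eta .$$

Moreover, for $r\ge1$, at most $\Lambda^{r-1}$ vectors in $\{1,\ldots,\Lambda\}^r$ can be pairwise incomparable in the coordinatewise order.

*Proof:* Let $t_0=1$ and $t_{j+1}=t_je^{-\eta/t_j}$. Assign level $j$ to the interval $(t_j,t_{j-1}]$. If $\mathrm{lev}(t)\le\mathrm{lev}(s)=j$, then $t>t_j$ and $s\le t_{j-1}$. Hence

$$s\log(s/t)\le s\log(t_{j-1}/t_j)=s\eta/t_{j-1}\le\eta.$$

The numbers $u_j=\log(1/t_j)$ satisfy $u_{j+1}=u_j+\eta e^{u_j}$. So $u_{j_0}\ge18$ for some absolute $j_0$, and $u_{j+1}/2\ge e^{u_j/2}$ for $j\ge j_0$. It follows that $u_{j_0+j}\ge2\,\mathrm{tow}(j)$. Thus $\Lambda=j_0+\log^*B$ levels cover $[e^{-B},1]$.

Finally, two incomparable vectors cannot agree in their first $r-1$ coordinates. ∎

**Lemma 2 (Tower Construction).** For $d\ge2$ and either approach,

$$H^\star(B)\ge\frac{1-o(1)}d(\log^*B)^{d-1}\qquad\text{as }B\to\infty.$$

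The $o(1)$ term depends only on $d$ and on a positive lower bound $\underline v$ for the Perron entries.

*Proof:* For an integer $J\ge2$, let

$$b=\log(d+1)+\frac{d\log J}{\underline v},\qquad p_1=\frac1{d+1},\qquad p_{j+1}=e^{-b/p_j}.$$

The sequence $p_j$ decreases because $b\ge1$. Let $\Theta$ be a largest subset of $\{1,\ldots,J\}^d$ on which the coordinate sum is constant. Then $\max(2,J^{d-1}/d)\le H\le J^d$.

Reserve one letter at each agent. Under hypothesis $\theta$, give each of the other $d$ letters $x$ the probability $p_{\theta(x)}$. Each reserved letter receives the remaining mass, which is at least $1/(d+1)$.

For $\theta\ne\tau$, some letter $x=(k,\xi)$ has $\tau(x)>\theta(x)$. Write $j=\theta(x)$. Expressing the divergence as cross-entropy minus entropy gives

$$D_{\rm KL}\big(L_k(\cdot|\theta)\,\|\,L_k(\cdot|\tau)\big)\ge p_j\log\frac1{p_{j+1}}-\log(d+1)=\frac{d\log J}{\underline v}.$$

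Thus $D(\theta,\tau)\ge d\log J>\log(H-1)$, and the model is reliable by (4).

It remains to bound the likelihood ratios. All probabilities are at least $p_J$. The numbers $w_j=2b/p_j$ satisfy $w_{j+1}=2be^{w_j/2}\le e^{w_j}$. Therefore

$$\log(1/p_J)\le w_J\le\mathrm{tow}(J-1+\log^*w_1).$$

The model is thus $B$-bounded whenever $J+\log^*w_1\le\log^*B$. Since $\log^*w_1=o(J)$, we can take $J=(1-o(1))\log^*B$. ∎

**Lemma 3 (Two-Sided KL Packing).** Let $\mathcal U$ be a set of hypotheses in a $B$-bounded model, and let $\delta>0$ and $Q\ge1$. Suppose that:

- $D(\theta,\tau)\ge\delta^2$ for all distinct $\theta,\tau\in\mathcal U$;
- for each letter $x=(k,\xi)$, the values $z_\theta(x)=\sqrt{L_k(\xi|\theta)}$, $\theta\in\mathcal U$, are covered by at most $Q$ intervals of length $\delta$.

Then $|\mathcal U|\le C_d\big(Q^d+(\log^*B)^{d-1}\big)$, where $C_d$ depends only on $d$.

*Proof:* At the cost of a factor $\prod_km_k\le2^d$, we may assume that each agent has a letter that is most probable under all members of $\mathcal U$. Reserve one such letter per agent, and call the other $d$ letters *free*.

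Let $\omega=\delta/(5d^2)$, and partition $[0,\infty)$ into the intervals $[j\omega,(j+1)\omega)$. At each free letter, the values $z_\theta(x)$ meet at most $Q'=(5d^2+2)Q$ of these intervals. A *cell* specifies one interval for each free letter. A free letter is *low* in a cell if its interval is $[0,\omega)$.

Let $\theta,\tau$ lie in the same cell, and write $s,t$ for their probabilities at a letter. Since $v_k\le1$, the divergence $D(\theta,\tau)$ is at most the sum over letters of

$$\phi(s,t)=s\log(s/t)-s+t,\qquad\text{where }0\le\phi(s,t)\le(s-t)^2/t .$$

We bound the three kinds of letters separately.

- At a free letter that is not low, $\sqrt s\le2\sqrt t$ and $|\sqrt s-\sqrt t|\le\omega$. Hence $\phi\le9\omega^2$.
- At a reserved letter, $|s-t|\le2d\omega$ and $t\ge1/(d+1)$. Hence $\phi\le8d^3\omega^2$.
- At a low letter, let $\bar p<\omega^2$ be its largest probability among the members of the cell. Then $s/\bar p$ and $t/\bar p$ lie in $[e^{-B},1]$. If $\mathrm{lev}(t/\bar p)\le\mathrm{lev}(s/\bar p)$, Lemma 1 gives $\phi\le\bar p\eta+\bar p\le2\omega^2$.

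If the level inequality held at all low letters, we would have $D(\theta,\tau)\le17d^4\omega^2<\delta^2$, which forces $\theta=\tau$. A cell without low letters therefore has at most one member. In a cell with $r\ge1$ low letters, the level vectors are pairwise incomparable, so there are at most $\Lambda^{r-1}$ members.

At most $\binom dr(Q')^{d-r}$ occupied cells have exactly $r$ low letters. The total number of members is at most

$$(Q')^d+\sum_{r=1}^d\binom dr(Q')^{d-r}\Lambda^{r-1}\le(Q')^d+2^d\max(Q',\Lambda)^{d-1},$$

which proves the claim. ∎
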